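\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\title{The Cost of a Bregman Step in Approximate Bregman Steps:\\ Nearly Tight Bounds for Randomized Algorithms}
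\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many variable metric proximal steps are needed to carry out one Bregman proximal step for a general convex regularizer. This number is the price of the quadratic approximation used by the approximate Bregman proximal gradient algorithm (ABPG). Up to logarithmic factors, it is $n^{|p-2|/(2p+|p-2|)}$ for the $\ell_p$ kernel on $\R^n$, and $\sqrt n$ for the Boltzmann--Shannon and Burg entropies. The upper bounds are attained by deterministic algorithms with diagonal metrics. The lower bounds are our main result. They hold for every randomized algorithm, even if it chooses arbitrary positive definite metrics, receives exact answers, and only has to reduce the initial error by a constant factor.
\end{abstract}

\noindent\textbf{Keywords:} Bregman proximal gradient algorithms, variable metric proximal mapping, oracle complexity, randomized algorithms

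\section{Introduction}
Many estimation problems in machine learning and signal processing minimize a sum $f+g$, where $f$ is differentiable and $g$ is a convex regularizer. If $L\phi\pm f$ are convex for a kernel $\phi$, one can use the Bregman proximal gradient algorithm (BPG)~\cite{BBT,BSTV}. Once the stepsize and the linear terms are absorbed into $g$, each of its iterations solves
\begin{equation}\label{prob}
\Psi^*:=\min_{x\in\R^n}\Psi(x),\qquad \Psi(x):=\phi(x)+g(x).
\end{equation}
We call~\eqref{prob} a \emph{Bregman step}.

Since~\eqref{prob} can seldom be solved directly, Takahashi and Takeda~\cite{TT} introduced ABPG, which replaces the Bregman distance by the quadratic form of $\nabla^2\phi$. The resulting \emph{approximate Bregman step} has the form
\begin{equation}\label{step}
\argmin_{x\in\R^n}\Big\{g(x)+\tfrac12\ip{Hx}{x}+\ip{v}{x}\Big\},\qquad H\succ0.
\end{equation}
They proved convergence, tested the method with $\ell_p$ and entropy kernels, and posed its iteration complexity and its acceleration as open problems. Fujiki et al.~\cite{FTT} improved the line search and obtained global convergence for $g\not\equiv0$.

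Behind both open problems lies a basic question: \emph{how many steps~\eqref{step} is one step~\eqref{prob} worth?} An upper bound allows any Bregman-type algorithm to be simulated with quadratic subproblems. A lower bound limits every possible acceleration of ABPG, because it applies to $f=\phi$, where BPG finishes in one iteration.

We answer this question for the standard kernels. Put
\[
\theta(p):=\frac{|p-2|}{2p+|p-2|}.
\]
Table~\ref{tab} summarizes the results. For the values $p=1.1$ and $p=3$ used in~\cite{TT}, the exponents are $9/31$ and $1/7$. The lower bounds persist when $\frac12\|x\|^2$ is added to the kernel, as is done there (Remark~\ref{rem:kernels}).

\begin{table}[h]
\centering
\caption{Number of queries for one Bregman step. The lower bounds hold at constant relative accuracy. In the upper bounds, $\varepsilon$ is the absolute accuracy and $B$ is the size of the data (Assumption~\ref{ass}). On the hard instances, $\log(nB/\varepsilon)=O(\log n)$.}
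\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
Kernel & Randomized, any $H\succ0$ & Deterministic, diagonal $H$\\\hline
$\frac1p\|x\|_p^p$ & $\Omega(n^{\theta(p)}/\log n)$, Thm.~\ref{thm:lowp} & $O(n^{\theta(p)}\log\frac{nB}{\varepsilon})$, Thm.~\ref{thm:upp}\\
$\sum x_i\log x_i$, $-\sum\log x_i$ & $\Omega(\sqrt n/\log^{3/2}n)$, Thm.~\ref{thm:lowe} & $O(\sqrt n\log\frac{nB}{\varepsilon})$, Thm.~\ref{thm:upe}\\\hline
\end{tabular}
\end{table}

These exponents are familiar as upper bounds. When $g$ is the indicator function of an affine subspace,~\eqref{step} is a weighted least squares problem. For that case, Adil et al.~\cite{AKPS} obtained the exponent $\theta(p)$ by the width reduction technique of Christiano et al.~\cite{CKMST}, and Ene and Vladu~\cite{EV} gave a simple method with exponent $1/3$ for $p\in\{1,\infty\}$. Tran-Dinh et al.~\cite{TKC} extended the $\sqrt n$ bound of path following to a general convex $g$. Our upper bounds are adaptations of these methods, included to show that the lower bounds are sharp.

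The published lower bounds that we know concern other models. Dragomir et al.~\cite{DTAB} and Aguirre and Ostrovskii~\cite{AO} count gradients of $f$ and do not charge for Bregman steps. Todd and Ye~\cite{TY} and Allamigeon et al.~\cite{AGV} treat particular families of interior-point methods. Woodworth and Srebro~\cite{WS} and Carmon et al.~\cite{ball} study proximal and ball oracles in a fixed metric. The closest work is that of Kornowski and Shamir~\cite{KS}, who prove a nearly tight bound for deterministic algorithms that solve matrix games by matrix-vector products. The oracle~\eqref{step} is harder to resist, since it performs a global minimization in a metric selected by the algorithm.

Our hard function hides a chain of random vectors. Two of its ingredients are borrowed. Small offsets that order the chain go back to Nemirovski~\cite{Nem}, and a term that shields it from distant queries is in the spirit of the wall function of Bubeck et al.~\cite{BJLLS}. We add three more. First, the function is the value of a game between a primal and a dual chain. Second, for any metric, the query's optimal values under the two possible endings of the chain approach each other geometrically. Third, since the hidden vectors may be coordinate vectors, a query sometimes does expose a distant part of the chain; we handle this by rolling the algorithm back.

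The rest of the paper has the following structure. Section~\ref{sec:pre} fixes the model. Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:ana} constructs two random convex functions that are hard to tell apart, and Section~\ref{sec:app} derives the lower bounds from them.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_N^2=\ip{Nx}{x}$ for $N\succeq0$, $e_i$ for the coordinate vectors, and $\one$ for the vector of ones. The conjugate exponent of $p$ is $p'$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p$, and are universal in Section~\ref{sec:ana}.

\section{Preliminaries}\label{sec:pre}
\subsection{Kernels and Bregman Distances}
We consider $\phi(x)=\sum_ih(x_i)$. The \emph{$\ell_p$ kernel} has $h(t)=|t|^p/p$ with $1<p<\infty$ and $p\ne2$. The \emph{entropy kernels} have $h(t)=t\log t$ on $[0,\infty)$ or $h(t)=-\log t$ on $(0,\infty)$. The Bregman distance is $D_\phi(y,x)=\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}$. For the $\ell_p$ kernel with $p>2$, there are $c_0,C_0>0$, depending only on $p$, such that~\cite{AKPS}
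\begin{equation}\label{refine}
c_0\big(W_x(d)+\|d\|_p^p\big)\le D_\phi(x+d,x)\le C_0\big(W_x(d)+\|d\|_p^p\big),\qquad W_x(d):=\sum_i|x_i|^{p-2}d_i^2.
\end{equation}

\subsection{Oracle Model}
\begin{definition}[Queries]
An algorithm knows $\phi$ and learns about $g$ by adaptive queries. A \emph{step query} $(H,v)$ returns the point~\eqref{step}. A \emph{value query} $x$ returns $g(x)$. All other computation is free, and the algorithm may use randomness and output any point.
\end{definition}

\begin{assumption}\label{ass}
The function $g$ is proper, closed, and convex, and~\eqref{prob} has a minimizer $x^*$. The algorithm is given $x^0\in\operatorname{int}\dom\phi$, a subgradient $\xi^0\in\partial g(x^0)$, and a bound $B\ge2$ on $\|x^0\|_\infty$, $\|\xi^0\|_\infty$, and $\|x^*\|_\infty$. For the entropy kernels, also $x_i^0\ge1/B$ for all $i$.
\end{assumption}

\begin{remark}\label{rem:model}
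For the $\ell_p$ kernel, the subproblems of ABPG have the form~\eqref{step}, and its line search makes value queries. For an entropy kernel, \cite{TT} adds the constraint $x\ge0$ to~\eqref{step} and assumes that it is inactive, which again gives a step query. A solver that handles $g$ together with \emph{active} constraints $x\ge0$ is a stronger oracle, and Theorem~\ref{thm:lowe} does not cover it.
\end{remark}

\subsection{Duality}
Let $g^\circ(y):=g^*(-y)$, where $g^*$ is the convex conjugate. For the $\ell_p$ kernel, $\phi^*$ is the $\ell_{p'}$ kernel, $\theta(p)=\theta(p')$, and Fenchel duality gives
\begin{equation}\label{fenchel}
\min(\phi^*+g^\circ)=-\min(\phi+g).
\end{equation}
If $x$ is the point~\eqref{step} and $y=Hx+v$, then $-y\in\partial g(x)$. Hence $y$ minimizes $g^\circ+\frac12\|\cdot-v\|^2_{H^{-1}}$, and $g^\circ(y)=-\ip xy-g(x)$. Thus step queries to $g$ and to $g^\circ$ simulate each other, and diagonal metrics stay diagonal.

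\section{Proposed Algorithms}\label{sec:alg}
\subsection{The $\ell_p$ Kernel}
Let $p>2$. We maintain a pair $(x,\bar g)$ with $\bar g\ge g(x)$, and call $\Gamma=\phi(x)+\bar g-\Psi^*$ its gap. Define
\[
G(d):=g(x+d)-\bar g+\ip{\nabla\phi(x)}{d}+c_0W_x(d),\qquad |d|_w^2:=\sum_iw_i^{p-2}d_i^2.
\]
Algorithm~\ref{alg} follows the scheme of~\cite{AKPS}. Each pass of its loop makes one diagonal step query and one value query at the answer.

\begin{algorithm}[h]
\caption{One phase of reweighted approximate Bregman steps}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a pair $(x,\bar g)$ and constants $\kappa,t\in(0,1]$.
\State \textbf{Initialization:} $T=\lceil n^{\theta(p)}\rceil$ and $w=n^{-1/p}\one$.
\While{fewer than $T$ passes have been accepted}
\State Compute the minimizer $\hat d$ and the minimum value $-V$ of $G(d)+\kappa|d|_w^2$.
\If{$V<1/2$, or more than $2T/\kappa$ passes have been rejected} \Return $(x,\bar g)$.\EndIf
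\State Set $d=\hat d/(2V)$, $I=\{i:|d_i|>Tw_i\}$, and $E=\sum_{i\in I}w_i^{p-2}d_i^2$.
\If{$E\le1/T$} accept the pass and set $w_i\leftarrow w_i+|d_i|/T$ for all $i$.
\Else{} reject the pass and set $w_i\leftarrow2^{1/(p-2)}w_i$ for $i\in I$.
\EndIf
\EndWhile
\State \Return $(x,\bar g)+\frac tT\sum_{\text{accepted}}\frac1{2V}\big(\hat d,\ g(x+\hat d)-\bar g\big)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:phase}
There are $\kappa$ and $t$, depending only on $p$, such that Algorithm~\ref{alg} decreases the gap by at least $t/4$ whenever $1\le\Gamma\le2$.
\end{lemma}
\begin{proof}
The output is a convex combination of points in the epigraph of $g$, so it is an admissible pair. Let $d^*=x^*-x$. By~\eqref{refine}, $G(d^*)\le-\Gamma\le-1$ and $c_0\|d^*\|_p^p\le D_\phi(x,x^*)\le\Psi(x)-\Psi^*\le2$. With $S=\|w\|_p^p$, H\"older's inequality therefore gives
\begin{equation}\label{V}
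V\ge1-C\kappa S^{(p-2)/p}.
\end{equation}
Suppose that $V\ge1/2$ in all passes so far. Since $G(0)\le0$, strong convexity gives $\kappa|\hat d|_w^2\le V$, and so $E\le|d|_w^2\le1/(2\kappa)$.

The weights only grow, so $V$ never increases. After a rejection, the new objective at any $d'$ is at least
\[
-V+\kappa|d'-\hat d|_w^2+\kappa\sum_{i\in I}w_i^{p-2}d_i'^2\ge-V+2\kappa V^2E.
\]
Hence $1/V$ increases by at least $2\kappa E$. As $1/V\le2$, the values $E$ of the rejected passes sum to at most $2/\kappa$. There are thus at most $2T/\kappa$ rejections. Each increases $S$ by at most $C\sum_Iw_i^p\le CE$.

In an accepted pass, $\sum_I|d_i|^p\le(n^{(p-2)/p}E)^{p/2}\le T^{p-1}$ by the choice of $T$. So $S$ increases by at most
\[
\frac CT\sum_iw_i^{p-1}|d_i|+\frac C{T^p}\sum_{i\in I}|d_i|^p\le\frac CT\big(\sqrt{S/\kappa}+1\big).
\]
Summing the increments gives $S\le C/\kappa+C\sqrt{S/\kappa}$, that is, $S\le C/\kappa$ with $C$ independent of $\kappa$. By~\eqref{V}, the next pass has $V\ge1-C\kappa^{2/p}\ge1/2$ if $\kappa$ is small. By induction, $T$ passes are accepted.

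The mean $\bar d$ of the accepted vectors $d$ satisfies $|\bar d_i|\le w_i$, so $\|\bar d\|_p^p\le C/\kappa$. We use $G(\hat d)\le-V$, the convexity of $W_x$, and~\eqref{refine}. The gap changes by at most
\[
-t/2-c_0tW_x(\bar d)+C_0t^2W_x(\bar d)+C_0t^p\|\bar d\|_p^p,
\]
which is at most $-t/4$ if $t$ is small.
\end{proof}

\begin{theorem}[Upper bound for the $\ell_p$ kernel]\label{thm:upp}
Suppose that Assumption~\ref{ass} holds, and let $\varepsilon\in(0,1]$. For the $\ell_p$ kernel, a deterministic algorithm with diagonal metrics finds $x$ with $\Psi(x)-\Psi^*\le\varepsilon$ using $O(n^{\theta(p)}\log(nB/\varepsilon))$ queries.
\end{theorem}
\begin{proof}
Let $p>2$. The initial gap is at most $\phi(x^0)+\phi^*(-\xi^0)+\ip{\xi^0}{x^0}\le(nB)^C$. Suppose we know that $\Gamma\le2\Delta$. Replacing $g$ by $\Delta^{-1}g(\Delta^{1/p}\,\cdot)$, we may take $\Delta=1$. Run $\lceil4/t\rceil$ phases, keeping an output only if it lowers $\phi(x)+\bar g$. By Lemma~\ref{lem:phase}, we then have $\Gamma\le\Delta$. Repeating this proves the claim.

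Let $p<2$. Apply the above to $\phi^*+g^\circ$, starting from $-\xi^0$. This is possible because values are needed only at the starting point and at answers to step queries. By~\eqref{refine}, we obtain $y$ within $(\varepsilon/(nB))^C$ of the dual solution $y^*=\nabla\phi(x^*)$, for any prescribed $C$. Let $x$ be the Euclidean proximal point of $g$ at $\nabla\phi^*(y)-y$. The proximal point at $\nabla\phi^*(y^*)-y^*$ is $x^*$, so $\|x-x^*\|\le(nB)^{O(1)}\|y-y^*\|$. Moreover, $\xi=\nabla\phi^*(y)-y-x\in\partial g(x)$ has norm at most $(nB)^{O(1)}$. Therefore $\Psi(x)-\Psi^*\le\ip{\xi+\nabla\phi(x)}{x-x^*}\le\varepsilon$.
\end{proof}

\subsection{The Entropy Kernels}
We use proximal path following, as in~\cite{TKC}. Recall two facts about a standard self-concordant function $f$ with local norms $\|\cdot\|_x$ and $\|\cdot\|_x^*$~\cite[Chapter 5]{Nes}. With $\lambda=\|y-x\|_x$, we have $D_f(y,x)\ge\lambda-\log(1+\lambda)$. If $\lambda<1$, then $y\in\dom f$ and
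\begin{equation}\label{sc}
\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|_y^*\le\lambda^2/(1-\lambda)^2.
\end{equation}

\begin{theorem}[Upper bound for the entropy kernels]\label{thm:upe}
For the entropy kernels, the statement of Theorem~\ref{thm:upp} holds with $O(\sqrt n\log(nB/\varepsilon))$ queries.
\end{theorem}
\begin{proof}
Let $\mathcal B(x)=-\sum_i\log(x_i(2B-x_i))$ and $f_t=t\phi+\mathcal B$. Direct differentiation shows that $f_t$ is standard self-concordant for all $t>0$, and that $\|\nabla\mathcal B(x)\|_x^*\le\sqrt{2n}$ in its local norm. The \emph{residual} of a pair $(x,\xi)$ with $\xi\in\partial g(x)$ is $\|t\xi+\nabla f_t(x)\|_x^*$.

One diagonal step query minimizes $tg$ plus the quadratic Taylor model of $f_t$ at $x$. If the residual is at most $1/4$, the monotonicity of $\partial g$ bounds the local length of the step by $1/4$. By~\eqref{sc}, the new residual is at most $1/9$. Multiplying $t$ by $1\pm1/(16\sqrt{2n})$ then leaves a residual of at most $1/4$. So we can double or halve $t$ with $O(\sqrt n)$ queries.

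Let $\zeta=\xi^0+\nabla f_1(x^0)$. For $g-\ip\zeta\cdot$, the point $x^0$ has residual zero at $t=1$. Decrease $t$ until $tB\|\zeta\|\le1/20$. Since $\nabla^2\mathcal B\succeq B^{-2}I$, dropping $\zeta$ keeps the residual below $1/4$. Now increase $t$ to at least $5n/\varepsilon$, ending with a residual of at most $1/9$.

At $y=(x+x^*)/2$, the bound on $D_{f_t}$ gives $(t\Psi+\mathcal B)(y)\ge(t\Psi+\mathcal B)(x)-1$. Also $\mathcal B(y)\le\mathcal B(x)+2n\log2$. Hence $\Psi(x)-\Psi^*\le2(\Psi(x)-\Psi(y))\le5n/t\le\varepsilon$.
\end{proof}

\section{Complexity Analysis}\label{sec:ana}
Throughout this section, $K\ge1$ is a universal constant to be fixed at the end, and $n$ is sufficiently large. The constants $c,C$ do not depend on $K$. We set
\[
\delta=K\sqrt{\frac{\log n}{n}},\qquad \pi=\frac1{n\delta^2}=\frac{1}{K^2\log n},\qquad \rho=k\delta,\qquad\omega=\delta\rho,
\]
where $k$ is an integer with $k\ge\log^2n$ and $\rho\le1/4$.

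\subsection{A Random Pair of Convex Functions}
We draw unit vectors $a_1,b_1,\dots,a_k,b_k$ from one of two models.
\begin{itemize}
\item \emph{Sparse model.} We set $a_0=e_1$ and sample the other vectors uniformly from $\{e_2,\dots,e_n\}$ without replacement.
\item \emph{Mixed model.} The vector $a_0$ is fixed, with $\|a_0\|\le1$. The others are independent, with $a_l$ uniform on $\{\pm n^{-1/2}\}^n$ and $b_l$ uniform on $\{e_1,\dots,e_n\}$.
\end{itemize}
In both models, each $w\in\{a_l,b_l\}$ satisfies
\begin{equation}\label{iso}
\E[\,ww^{\mathsf T}\mid\text{the other vectors of index}\le l\,]\preceq(2/n)I.
\end{equation}
With $b_0=0$, define the primal and dual \emph{vertices of index $l$} by
\[
\bar X_l=a_0+\dots+a_l,\quad X_l=\bar X_l-a_l-b_l,\qquad \bar Y_l=a_0+b_1+\dots+b_l,\quad Y_l=\bar Y_l-a_l.
\]
In the mixed model we instead set $\bar Y_l=Y_l=0$. In both models $X_0=Y_0=0$. Orthonormality in the sparse model gives
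\begin{equation}\label{orth}
\ip{X_i}{Y_j}=0\ \text{ for all }i,j,\qquad \ip{\bar X_j}{Y_i}=\ip{X_i}{\bar Y_j}=0\ \text{ for }i\le j,
\end{equation}
and these identities are trivial in the mixed model. We attach a clock to each vertex and put
\[
\mathcal X_l=\conv\{(X_j,j\delta):j\le l\},\qquad\bar{\mathcal X}_l=\conv\big(\mathcal X_l\cup\{(\bar X_l,l\delta)\}\big).
\]
The sets $\mathcal Y_l$ and $\bar{\mathcal Y}_l$ are defined in the same way. We write $P=(X,\tau)$ for primal points and $Q=(Y,\sigma)$ for dual points. For $u\in\R^n$ and $\tau,\sigma\in[0,\rho]$, let
\[
r(u)=\sqrt{\rho^2+\|u\|^2},\qquad\psi(u,\tau,\sigma)=\tfrac12\big(\|u\|^2+\tau^2-\sigma^2\big)+\tfrac14(\tau-\sigma)r(u),
\]
and let $L(x,P,Q)=\psi(x-X,\tau,\sigma)+\ip Y{x-X}$. The two functions are
\[
g^-(x)=\min_{P\in\bar{\mathcal X}_k}\max_{Q\in\mathcal Y_k}L(x,P,Q),\qquad g^+(x)=\min_{P\in\mathcal X_k}\max_{Q\in\bar{\mathcal Y}_k}L(x,P,Q).
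\]
They differ only in which player receives an extra vertex at the end. Since $\|\nabla r\|\le1$ and $\|\nabla^2r\|\le1/\rho$, we have
\begin{equation}\label{psi}
\tfrac12I\preceq\nabla^2_{(u,\tau)}\psi\preceq\tfrac32I.
\end{equation}

\begin{lemma}\label{lem:g}
The following statements hold:
\begin{enumerate}
\item $g^\pm$ is finite and convex, and $g^\pm(0)=0$. Moreover, $g^\pm(x)\ge\frac12\dist(x,A^\pm)^2$, where $A^+=\conv\{X_0,\dots,X_k\}$ and $A^-=\conv(A^+\cup\{\bar X_k\})$.
\item $g^-(\bar X_k)\le\rho^2$, and $g^+(x)\ge\ip{\bar Y_k}x-\rho^2$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By~\eqref{psi}, $L$ is jointly convex in $(x,P)$. The choice $Q=0$ gives the lower bound, and $P=0$ gives $g^\pm(0)\le0$.

(ii) For the first bound, take $P=(\bar X_k,\rho)$. For the second, take $Q=(\bar Y_k,\rho)$ and use~\eqref{orth} together with $\psi\ge\frac12\|u\|^2-\frac12\rho^2-\frac14\rho(\rho+\|u\|)\ge-\rho^2$.
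\end{proof}

\subsection{Properties of a Single Query}
In this section, a \emph{query} is a function $q$ of one of three kinds: a quadratic with Hessian $H\succ0$, a linear function ($H=0$), or the indicator function of a point. Its answer for $g$ is $\min(q+g)$, together with the minimizer in the first case. This covers step and value queries to both $g$ and $g^\circ$.

Fix $q$. Let $M=H(I+H)^{-1}$, with $M=I$ for an indicator function, and let $R=I-M$. For $z=(P,Q)$, define
\[
F(z)=\min_x\{q(x)+L(x,P,Q)\},\qquad\tn z^2=\underbrace{\|X\|_M^2+\tau^2}_{\tn P^2}+\underbrace{\|Y\|_R^2+\sigma^2}_{\tn Q^2}.
\]
With each $z$ we associate the minimizer $x$ and the quantities
\[
u=x-X,\qquad r=r(u),\qquad\eta=\frac{\tau-\sigma}{4r}\,u,\qquad s=u+\eta+Y.
\]
Note that $u+\eta$ is a multiple of $u$, with a factor in $[3/4,5/4]$.

\begin{lemma}\label{lem:F}
We have $\nabla_PF=(-s,\ \tau+r/4)$ and $\nabla_QF=(u,\ -\sigma-r/4)$. Furthermore:
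\begin{enumerate}
\item $F(P',Q)\ge F(z)+\ip{\nabla_PF(z)}{P'-P}+\frac14\tn{P'-P}^2$.
\item $F(P,Q')\le F(z)+\ip{\nabla_QF(z)}{Q'-Q}-\frac14\tn{Q'-Q}^2$.
\item If $\Delta$ denotes differences between two points $z$, then $\|\Delta u\|+\|\Delta\eta\|\le C\tn{\Delta z}$ and
\[
\Delta s=M(-\Delta X+\Delta Y+\Delta\eta),\qquad\Delta x=R(\Delta X-\Delta Y-\Delta\eta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The gradients follow from Danskin's theorem. For an indicator function, $F=L(x,\cdot,\cdot)$, so (i) and (ii) are immediate. We prove them for finite $q$.

(i) By~\eqref{psi}, the remainder is at least $\min_d\{\frac12\|d\|_H^2+\frac14\|d-\Delta X\|^2\}+\frac14(\Delta\tau)^2\ge\frac14\tn{\Delta P}^2$.

(ii) Evaluate $q+L(\cdot,P,Q')$ at $x+d$. By~\eqref{psi} and the Lipschitz continuity of $r$, the remainder is at most
\[
\tfrac12\|d\|_H^2+\tfrac34\|d\|^2+\ip{\Delta Y}d+\tfrac14|\Delta\sigma|\|d\|-\tfrac12(\Delta\sigma)^2\le\|d\|_{I+H}^2+\ip{\Delta Y}d-\tfrac14(\Delta\sigma)^2.
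\]
Now take $d=-\frac12R\Delta Y$.

(iii) In all three cases, $-s\in\partial q(x)$ gives $M\Delta x+R\Delta s=0$. Hence $\Delta u=-M\Delta X-R(\Delta Y+\Delta\eta)$, which yields the two identities. The estimate follows because $\|\Delta\eta\|\le\frac14(\|\Delta u\|+|\Delta\tau|+|\Delta\sigma|)$.
\end{proof}

At \emph{level $l$} we consider three games with payoff $F$: the lower game on $\bar{\mathcal X}_l\times\mathcal Y_l$, the neutral game on $\mathcal X_l\times\mathcal Y_l$, and the upper game on $\mathcal X_l\times\bar{\mathcal Y}_l$. Their saddle points exist, and are the feasible points with
\begin{equation}\label{vi}
\ip{\nabla_PF(z)}{P'-P}\ge0\ge\ip{\nabla_QF(z)}{Q'-Q}\quad\text{for all vertices }P',Q'.
\end{equation}
We select saddle points $z_l^-,z_l^0,z_l^+$ of these games by a fixed rule, so that they depend only on $q$ and the vectors of index at most $l$. A saddle point of $F$, together with its $x$, is a saddle point of $q+L$. Thus any saddle point of the lower (upper) game at level $k$ gives the answer for $g^-$ (for $g^+$), namely $F(z)$ and $x$. Our potential is
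\[
\Phi_l=F(z_l^+)-F(z_l^-)\ge0.
\]

Fix $l\ge1$, and write $a=a_l$ and $b=b_l$. For $w\in\{a,b\}$, let $m_w=\|w\|_M^2$, and let $S_w$ be the span of the other vectors of index at most $l$. We call level $l$ \emph{quiet} if
\[
|\ip uw|\le\delta r/100\quad\text{for }w\in\{a,b\},\text{ at both }z_{l-1}^-\text{ and }z_{l-1}^+.
\]
In the sparse model, we call it \emph{good} if $m_b\le m_a$ and
\begin{equation}\label{incoh}
|\ip w{NZ}|\le\sqrt\omega\,\|Z\|_N\quad\text{for all }w\in\{a,b\},\ N\in\{M,R\},\ Z\in S_w.
\end{equation}
In the mixed model, we call it good if $m_a+m_b\le200\big(\min_{Z\in S_a}\|a-Z\|_M^2+\omega\big)$.

\begin{lemma}\label{lem:prob}
Let $q$ be determined by the vectors of index less than $l$. Given these vectors, level $l$ is quiet with probability at least $1-C\pi$, and good with probability at least $1/20$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{iso}, $\|u\|\le r$, and Markov's inequality.

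Let $\Pi$ be the orthogonal projector onto $N^{1/2}S_w$, whose rank is at most $2k$. Condition~\eqref{incoh} says that $\|\Pi N^{1/2}w\|^2\le\omega=k\delta^2$. By~\eqref{iso}, the left side has mean at most $4k/n$, so~\eqref{incoh} fails with probability at most $C\pi$. In the sparse model $a$ and $b$ are exchangeable, so $m_b\le m_a$ with probability at least $1/2$.

In the mixed model, let $\mu=\tr M/n$. Then $m_a+m_b\le100\mu$ with probability at least $49/50$. Take $N=M$ and $w=a$ in the definition of $\Pi$, and let $M'=M^{1/2}(I-\Pi)M^{1/2}$. The minimum over $S_a$ equals $J=\ip{M'a}a$. Given $b$, we have $\E J=\tr M'/n\ge\mu-2k/n$ and $\E J^2\le3(\E J)^2$. By the Paley--Zygmund inequality, $J\ge\frac12\E J$ with probability at least $1/12$. The claim follows from $k/n\le\omega$ and $1/12-1/50>1/20$.
\end{proof}

The next proposition is the central estimate. Its constants do not depend on the query.

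\begin{proposition}[Contraction]\label{prop:contr}
If level $l$ is quiet, then $\Phi_l\le\Phi_{l-1}$ and $\tn{z_l^0-z_{l-1}^-}^2\le4\Phi_{l-1}$. If it is also good, then $\Phi_l\le(1-c)\Phi_{l-1}$.
\end{proposition}
\begin{proof}
Write $z^\pm=z_{l-1}^\pm$ and $\hat z^\pm=z_l^\pm$, and mark the associated quantities in the same way.

\emph{Step 1: the values are nested.} Let $z=(P,Q)$ be a saddle point of any game at level $l$. Express $P$ as a convex combination of vertices, with total weight $\alpha$ on those of index $l$, of which $\bar\alpha$ is on $\bar X_l$. Define $\beta$ and $\bar\beta$ for $Q$ likewise. Since $\bar X_l=\bar X_{l-1}+a$ and $X_l=\bar X_{l-1}-b$,
\[
P=P'+\big(\bar\alpha a-(\alpha-\bar\alpha)b,\ \alpha\delta\big)\quad\text{with }P'\in\bar{\mathcal X}_{l-1}.
\]
The vector $Y^-$ is orthogonal to $a$ and $b$. So~\eqref{vi} at $z^-$ and quietness give
\[
\ip{\nabla_PF(z^-)}{P-P^-}\ge\alpha\delta r^-\big(\tfrac14-\tfrac1{80}\big)\ge\tfrac18\alpha\delta r^-.
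\]
Since $Q^-$ is feasible at level $l$, Lemma~\ref{lem:F}(ii) gives $F(z)\ge F(P,Q^-)+\frac14\tn{Q-Q^-}^2$. Applying Lemma~\ref{lem:F}(i) to $F(P,Q^-)$, we obtain
\begin{equation}\label{nest1}
F(z)\ge F(z^-)+\tfrac14\tn{z-z^-}^2+\tfrac18\alpha\delta r^-.
\end{equation}
In the sparse model $\bar Y_l=\bar Y_{l-1}+b$ and $Y_l=\bar Y_{l-1}+b-a$, and in the mixed model these vectors vanish. Exchanging the players in the above argument therefore gives
\begin{equation}\label{nest2}
F(z)\le F(z^+)-\tfrac14\tn{z-z^+}^2-\tfrac18\beta\delta r^+.
\end{equation}
These two inequalities prove the first assertion. They also give $\tn{z^+-z^-}\le C\sqrt{\Phi_{l-1}}$, and hence $|r^+-r^-|\le C\sqrt{\Phi_{l-1}}$.

From now on, $\alpha,\bar\alpha$ refer to $\hat z^-$ and $\beta,\bar\beta$ refer to $\hat z^+$. Put $D=\Phi_{l-1}-\Phi_l$ and $\Delta z^\pm=\hat z^\pm-z^\pm$. Apply~\eqref{nest1} to $\hat z^-$ and~\eqref{nest2} to $\hat z^+$. Since $r^\pm\ge\rho$, we find that
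\begin{equation}\label{energy}
\tn{\Delta z^\pm}^2,\quad\alpha\delta r^-,\quad\beta\delta r^+,\quad\alpha^2\omega,\quad\beta^2\omega\quad\text{are all at most }8D.
\end{equation}
As $\delta^2\le\omega$ and $D\le\Phi_{l-1}$, this implies
\begin{equation}\label{noise}
(\alpha+\beta)\,\delta\,(r^-+r^+)\le C\sqrt{D\Phi_{l-1}}.
\end{equation}

\emph{Step 2: a bound on the new potential.} By convexity and concavity,
\[
\Phi_l\le\ip{\nabla_PF(\hat z^+)}{\hat P^+-\hat P^-}+\ip{\nabla_QF(\hat z^-)}{\hat Q^+-\hat Q^-}.
\]
We have $\hat P^--\bar\alpha(a+b,0)\in\mathcal X_l$ and $\hat Q^+-\bar\beta(\bar Y_l-Y_l,0)\in\mathcal Y_l$. Therefore~\eqref{vi} yields
\begin{equation}\label{gap1}
\Phi_l\le\bar\alpha\ip{\hat s^+}{a+b}+\bar\beta\ip{\hat u^-}a,
\end{equation}
where the last term is absent in the mixed model. In the sparse model, $\ip{\hat Y^+}{a+b}=\bar\beta$ and $\ip{\hat X^-}a=\bar\alpha$, so~\eqref{gap1} can also be written as
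\begin{equation}\label{gap2}
\Phi_l\le\bar\alpha\ip{\hat u^++\hat\eta^+}{a+b}+\bar\beta\ip{\hat x^-}a.
\end{equation}
We split the hatted vectors into their values at $z^\pm$ and their increments. In the sparse model, $X^\pm$ and $Y^\pm$ are orthogonal to $a$ and $b$, and in the mixed model $Y^\pm=0$. So the values at $z^\pm$ contribute at most $C\sqrt{D\Phi_{l-1}}$, by quietness and~\eqref{noise}. Thus $\Phi_l\le C\sqrt{D\Phi_{l-1}}+CU_i$, where
\[
U_1=\bar\alpha|\ip{\Delta s^+}{a+b}|+\bar\beta\|\Delta u^-\|,\qquad U_2=\bar\alpha\|\Delta u^+\|+\bar\beta|\ip{\Delta x^-}a|.
\]
This holds for $i=1,2$ in the sparse model. In the mixed model it holds for $i=1$, without the last term of $U_1$. We next show that at a good level an applicable $U_i$ is at most $CD$.

\emph{Step 3: the mixed model.} Here $\Delta X^-\in\bar\alpha a+S_a$. Goodness and~\eqref{energy} give $\bar\alpha^2(m_a+m_b)\le CD$. Since $\Delta Y^+=0$, Lemma~\ref{lem:F}(iii) gives $|\ip{\Delta s^+}w|\le C\sqrt{m_wD}$ for $w\in\{a,b\}$. Hence $U_1\le CD$.

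\emph{Step 4: the sparse model.} Let $Z=\zeta w+Z'$ with $Z'\in S_w$. By~\eqref{incoh},
\begin{equation}\label{split}
\zeta^2\|w\|_N^2+\tfrac12\|Z'\|_N^2\le\|Z\|_N^2+2\omega\zeta^2\qquad(N\in\{M,R\}).
\end{equation}
Also $\ip w{MZ'}=-\ip w{RZ'}$, because $w\perp S_w$. The coefficient of $a$ in $\Delta X^-$ is $\bar\alpha$. The coefficients of $b$ and $a$ in $\Delta Y^+$ are $\beta$ and $\bar\beta-\beta$. Apply~\eqref{split} to $\Delta X^-$ with $N=M$ and to $\Delta Y^+$ with $N=R$. By~\eqref{energy}, the right side is at most $CD$ each time. Using~\eqref{incoh} once more, we obtain, for $w\in\{a,b\}$,
\begin{align}
\bar\alpha^2m_a&\le CD,&|\ip a{R\Delta X^-}|&\le\bar\alpha(1-m_a)+C\sqrt{\omega D},\label{ea}\\
\beta^2(1-m_b)&\le CD,&|\ip w{M\Delta Y^+}|&\le\beta m_w+C\sqrt{\omega D}.\label{eb}
\end{align}

Suppose that $m_a\le1/2$. Then $m_b\le1/2$, so $\beta\le C\sqrt D$. Lemma~\ref{lem:F}(iii), \eqref{eb}, and $m_b\le m_a$ give
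\[
|\ip{\Delta s^+}w|\le C(\sqrt{m_a}+\sqrt\omega)\sqrt D\qquad(w\in\{a,b\}).
\]
Together with~\eqref{ea} and~\eqref{energy}, this shows that $U_1\le CD$.

Suppose that $m_a>1/2$. Then $\bar\alpha\le C\sqrt D$. Lemma~\ref{lem:F}(iii) and~\eqref{ea} give
\[
|\ip{\Delta x^-}a|\le C(\sqrt{1-m_a}+\sqrt\omega)\sqrt D.
\]
Since $1-m_a\le1-m_b$, \eqref{eb} and~\eqref{energy} show that $U_2\le CD$.

In every case, $\Phi_l^2\le C(\Phi_{l-1}-\Phi_l)\Phi_{l-1}$, which implies $\Phi_l\le(1-c)\Phi_{l-1}$.
\end{proof}

Let $l\le k-2$. The \emph{failure level} of $z_l^0$ is the least $j>l$ such that a vertex of index $j$ violates~\eqref{vi} at $z_l^0$. Here we test $X_j$ and $Y_j$ for $j\le k$, and also $\bar X_k$ and $\bar Y_k$. If there is no such $j$, the failure level is $\infty$. In that case $z_l^0$ gives the answer to $q$ for both $g^-$ and $g^+$.

\begin{lemma}\label{lem:fail}
There is an integer $m$ with $2\le m\le C\log n$ for which the following holds. Let $m\le l\le k-2$, let $q$ be determined by the vectors of index at most $l-m$, and let $f$ be the failure level of $z_l^0$. Then:
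\begin{enumerate}
\item $\Pr(f=l+1)\le C\pi m+1/n$.
\item $\Pr(l+d\le f<\infty)\le C\pi/d$ for all $d\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ and $r$ belong to $z_l^0$, and put $\nu_j=(|\ip u{a_j}|+|\ip u{b_j}|)/r$. Let $l\le i<j$. A primal vertex of index $j$ differs from $X_i$ by a signed sum of some of $a_i,b_i,\dots,a_j,b_j$, and its clock is larger by $(j-i)\delta$. The same is true of the dual vertices. By~\eqref{orth} and the formula for $\nabla F$, if $X_i$ and $Y_i$ satisfy~\eqref{vi} and a vertex of index $j$ does not, then
\begin{equation}\label{jump}
\nu_i+\dots+\nu_j>(j-i)\delta/5.
\end{equation}
For $j>l$,~\eqref{iso} shows that $\nu_j$ has conditional second moment at most $8/n$.

(i) All feasible points $z$ have norm at most $C\sqrt n$, and $r\ge\rho\ge n^{-1/2}$. Let $r_*$ be the value of $r$ at $z=0$. By Lemma~\ref{lem:F}, all values of $r$ are within a factor $n^C$ of $r_*$, and $\|\nabla F\|\le n^Cr_*$ on the convex hull of the feasible sets. Hence $\Phi_{l-m}\le n^Cr_*^2$.

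By Lemma~\ref{lem:prob} and Azuma's inequality, the following holds except with probability $C\pi m+e^{-cm}$: the levels $l-m+1,\dots,l$ are all quiet, and at least $(m-1)/40$ of those below $l$ are good. Take $m=\lceil C\log n\rceil$ with $C$ large, so that $e^{-cm}\le1/n$. On this event, Proposition~\ref{prop:contr} and Lemma~\ref{lem:F}(iii) show that the vector $u^-$ of $z_{l-1}^-$ satisfies
\[
\|u-u^-\|\le C\sqrt{\Phi_{l-1}}\le\delta r/100.
\]
Since level $l$ is quiet, it follows that $\nu_l\le\delta/10$. Also $\nu_{l+1}\le\delta/10$ except with probability $C\pi$. Now~\eqref{jump} with $(i,j)=(l,l+1)$ excludes $f=l+1$.

(ii) If $f=l+d'$ with $d'\ge2$, then~\eqref{jump} with $i=l+1$ gives $\nu_{l+1}+\dots+\nu_{l+d'}>d'\delta/10$. The conditional means of the summands are at most $\sqrt{8/n}\le\delta/20$. So the martingale obtained by centering them exceeds $d'\delta/20$. By Kolmogorov's maximal inequality, this happens for some $d'\in[2^td,2^{t+1}d)$ with probability at most $C\pi/(2^td)$. We sum over $t\ge0$.
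\end{proof}

\subsection{Adaptive Queries}
The failure probability in Lemma~\ref{lem:fail} is too large for a union bound over all queries. Conditioning on the absence of failures would change the distribution of the unseen vectors. We avoid both difficulties by revealing the vectors in order and withdrawing answers when they turn out to be wrong.

\begin{theorem}[Indistinguishability]\label{thm:ind}
For a sufficiently large universal constant $K$, the following holds in both models. Run any randomized algorithm on $g^-$ and on $g^+$ with the same random bits. With probability at least $0.98$, the two runs have the same first $\lfloor ck/\log n\rfloor$ queries and answers.
\end{theorem}
\begin{proof}
Fix the random bits. We may assume that the algorithm proposes a next query after every finite list of answers. Let $N=\lfloor(k-2)/m\rfloor$. We define lists $\Lambda_0,\dots,\Lambda_N$ of pairs $(q,z)$, such that $\Lambda_t$ depends only on the vectors of index at most $tm$. The list $\Lambda_0$ is empty.

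Given $\Lambda_{t-1}$, let $q_t$ be the query that the algorithm makes after the answers encoded in $\Lambda_{t-1}$. Let $z^{(t)}$ be the point $z^0_{tm}$ for $q_t$, and let $f_t>tm$ be its failure level. To form $\Lambda_t$, append $(q_t,z^{(t)})$ to $\Lambda_{t-1}$. Then, if some entry has failure level at most $tm$, delete the first such entry and all entries after it. In every list, each query is the algorithm's response to the preceding answers.

Call $t$ \emph{safe} if no $t'\le t$ satisfies $(t-1)m<f_{t'}<\infty$. If $t$ is safe, then $\Lambda_t$ contains the $t$th pair, and all its entries have failure level $\infty$. So $\Lambda_t$ is a prefix of all later lists, and it is an initial part of the true runs on both $g^-$ and $g^+$. The two runs therefore share at least as many queries and answers as there are safe indices.

Lemma~\ref{lem:fail} applies to every $q_{t'}$, whether or not it remains in the list. Hence
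\[
\Pr(t\text{ is not safe})\le2\Big(C\pi m+\frac1n\Big)+\sum_{t'\le t-2}\frac{C\pi}{(t-1-t')m}\le\frac C{K^2}+\frac2n,
\]
which is at most $1/100$ for large $K$. By Markov's inequality, at least $N/2$ indices are safe with probability at least $0.98$. Averaging over the random bits completes the proof.
\end{proof}

\section{Lower Bounds for Bregman Steps}\label{sec:app}
We build regularizers $G^\pm$ from $g^\pm$ by fixed affine changes of variables, scalings, added affine terms, and the map $g\mapsto g^\circ$. Each query to $G^\pm$ is then one query to $g^\pm$. Put $\Psi^\pm=\phi+G^\pm$.

Consider an algorithm with fewer than $\lfloor ck/\log n\rfloor$ queries, and add a value query at its output $\hat x$. By Theorem~\ref{thm:ind}, with probability at least $0.98$ both runs have the same output and $\Psi^-(\hat x)=\Psi^+(\hat x)$. On the instance with the smaller optimal value, the error of $\hat x$ is then at least
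\begin{equation}\label{err}
|\min\Psi^+-\min\Psi^-|.
\end{equation}
Suppose that~\eqref{err} is large with probability at least $0.99$. Then, by averaging, there is a fixed instance on which the error is that large with probability at least $0.9$. It remains to estimate~\eqref{err}.

\subsection{The $\ell_p$ Kernel}
\begin{theorem}[Lower bound for the $\ell_p$ kernel]\label{thm:lowp}
For every $p\in(1,\infty)\setminus\{2\}$, there are $c,B>0$ such that the following holds for all large $n$. For every randomized algorithm that makes at most $cn^{\theta(p)}/\log n$ queries, there is an instance satisfying Assumption~\ref{ass}, with $g$ finite and $\Psi(x^0)-\Psi^*\le B$, on which $\Psi(\hat x)-\Psi^*\ge c$ with probability at least $0.9$.
\end{theorem}
\begin{proof}
Let $p>2$. We use the mixed model with $k=\lfloor c_1n^{\theta(p)}\rfloor$ and $a_0=(e_1+\dots+e_k)/k$. Since $\theta(p)<1/3$, we have $k\rho^2\to0$. Set
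\[
\gamma=(2k)^{-1/p'},\qquad G^\pm(x)=32k\,g^\pm(a_0+\gamma x),\qquad x^0=-a_0/\gamma,\qquad\xi^0=0.
\]
By Lemma~\ref{lem:g}, $G^\pm\ge0=G^\pm(x^0)$. As $\|x^0\|_p\le2$, we get $\|x^*\|_p\le2$ and $0\le\min\Psi^\pm\le\Psi^\pm(x^0)\le2^p/p$.

Let $A_l=a_1+\dots+a_l$. By the inequalities of Doob and Khintchine,
\[
\Pr\Big(\max_l\|A_l\|_p>\frac\gamma8\Big)\le C\gamma^{-p}n\Big(\frac kn\Big)^{p/2}\le Ck^{(3p-2)/2}n^{-(p-2)/2},
\]
which is at most $0.01$ if $c_1$ is small. Assume that $\max_l\|A_l\|_p\le\gamma/8$. Evaluating $\Psi^-$ at $A_k/\gamma$ gives $\min\Psi^-\le8^{-p}/p+32k\rho^2$.

Let $\chi$ be the $0$--$1$ vector of the union of the supports of $a_0,b_1,\dots,b_k$. Then $\|\chi\|_{p'}\le1/\gamma$ and $\|\chi\|\le\sqrt{2k}$. Since $X_0-a_0=-a_0$ and $X_l-a_0=A_{l-1}-b_l$ for $l\ge1$, we have $\ip\chi{X_l-a_0}\le-7/8$ for all $l$. If $\|x\|_p\le1/2$, then $\ip\chi{\gamma x}\ge-1/2$, and so
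\[
\dist(a_0+\gamma x,A^+)\ge\frac3{8\sqrt{2k}}.
\]
Lemma~\ref{lem:g}(i) then gives $G^+(x)\ge1$. Hence $\min\Psi^+\ge2^{-p}/p$, and~\eqref{err} is at least a positive constant.

Let $p<2$. Take the functions $G^\pm$ and the point $x^0$ constructed for $p'$, and use the regularizers $(G^\pm)^\circ$. They are finite because $G^\pm$ grows quadratically. They vanish at the starting point $0$ and have the subgradient $-x^0$ there. By~\eqref{fenchel}, the quantity~\eqref{err} is unchanged, and the initial error is at most $2^{p'}/p'$. The new minimizer is the gradient of the $\ell_{p'}$ kernel at the old one, so its entries are bounded by a constant.
\end{proof}

\subsection{The Entropy Kernels}
\begin{theorem}[Lower bound for the entropy kernels]\label{thm:lowe}
There is a universal $c>0$ such that the following holds for both entropy kernels and all large $n$. For every randomized algorithm that makes at most $c\sqrt n/\log^{3/2}n$ queries, there is an instance satisfying Assumption~\ref{ass}, with $g$ finite, $x^0=\one$, and $B=n^3$, on which
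\[
\Psi(\hat x)-\Psi^*\ge\tfrac34n^2\ge\tfrac12\big(\Psi(x^0)-\Psi^*\big)
\]
with probability at least $0.9$.
\end{theorem}
\begin{proof}
We use the sparse model with $k=\lfloor1/(4\delta)\rfloor$, which is of order $\sqrt{n/\log n}$. Define $G^\pm$ through
\[
\Psi^\pm(x)=D_\phi(x,\one)+n^2g^\pm\Big(\frac{x-\one}n\Big)-n(x_1-1).
\]
Then $\Psi^\pm(\one)=0$, and we may take $\xi^0=-ne_1-\nabla\phi(\one)$. Every primal vertex has first coordinate at most $1$, so Lemma~\ref{lem:g}(i) gives $g^\pm(w)-w_1\ge-3/2$ for all $w$. Thus $\Psi^\pm(x)\ge D_\phi(x,\one)-\frac32n^2$. The initial error is therefore at most $\frac32n^2$, and a minimizer exists with $\|x^*\|_\infty\le n^3$.

The point $\one+n\bar X_k$ has $k+1$ coordinates equal to $n+1$, and the others equal to $1$. By Lemma~\ref{lem:g}(ii),
\[
\min\Psi^-\le(k+1)(n+1)\log(n+1)+n^2\rho^2-n^2.
\]
The same lemma gives, for all $x\ge0$,
\[
\Psi^+(x)\ge D_\phi(x,\one)+n\ip{b_1+\dots+b_k}{x-\one}-n^2\rho^2\ge-nk-n^2\rho^2.
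\]
Since $\rho\le1/4$, the quantity~\eqref{err} is at least $\frac78n^2-o(n^2)\ge\frac34n^2$.
\end{proof}

\begin{remark}\label{rem:kernels}
The bounds extend to the kernels $\phi+\frac12\|\cdot\|^2$ of~\cite{TT}. For the upper bounds, move the quadratic into $g$. For the lower bounds, rescale the variable by $\lambda>0$. Up to affine terms, this multiplies $\phi$ by $\lambda^p$, $\lambda$, or $1$, and the quadratic by $\lambda^2$. A suitable choice $\lambda=n^{\pm C}$ makes the quadratic negligible at $x^0$ and at the two minimizers. The lower bounds then hold at constant relative accuracy.

The exponent $1/2$ does not require a boundary. The proof of Theorem~\ref{thm:lowe} also applies to $h(t)=e^{-t}$ on $\R$, because $D_h(n+1,1)\le n$ and $D_h(t,1)+n(t-1)\ge-Cn\log n$ for all $t$.
\end{remark}

\section{Conclusion}
We have determined, up to logarithmic factors, the cost of replacing a Bregman step by variable metric proximal steps. It is $n^{\theta(p)}$ for the $\ell_p$ kernel and $\sqrt n$ for the entropy kernels. Momentum, dense metrics, and randomization cannot improve these exponents for a general convex regularizer. In particular, no method built from the queries of ABPG has a dimension-free guarantee for reducing the error by a sufficiently small constant factor under the smooth adaptable property alone.

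Our hard regularizers are not indicator functions of affine subspaces, so the lower bounds make no claim about that special case. We have not closed the logarithmic gaps, nor treated the constrained oracle of Remark~\ref{rem:model}.

\end{document}
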